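# UNIQUE DECOMPOSITIONS OF BEST LOW-RANK TENSOR APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider real tensors of a fixed order $d\ge3$ whose dimensions are comparable and large. It is shown that, for a general tensor, every local minimizer of the rank-$r$ least squares problem is nondegenerate and is the only rank-$r$ decomposition of the tensor it represents. This holds for all $r$ up to $1-\eta$ times the expected generic rank, for any fixed $\eta>0$, and the bound is asymptotically sharp. We also show that the best nonnegative rank-$r$ approximation of a general nonnegative tensor has a unique nonnegative decomposition if $r\le cn^{d-1}$ and the factors of one decomposition all have at least $\kappa n$ nonzero entries. Here $n$ is the largest dimension, $\kappa>0$ is arbitrary, and $c=c(d,\kappa)>0$.

## 1. INTRODUCTION

The Canonical Polyadic (CP) decomposition is used in data analysis mainly because its terms are unique, and can therefore be interpreted. But measured tensors do not have low rank. What is interpreted in practice is the decomposition of a best low-rank *approximation*, and it is this decomposition that needs to be unique. We first fix notation, then describe the problem and our results.

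**1.1. Definitions and notation.** Let $d\ge3$, $V_k=\mathbb R^{n_k}$ and $V=V_1\otimes\cdots\otimes V_d$, with the $l^2$-norm. Let $V^+$ be the cone of nonnegative tensors, and put
$$n=\max_k n_k,\qquad N=\prod_k n_k,\qquad m=1+\sum_k(n_k-1),\qquad V_{\hat k}=\bigotimes_{l\ne k}V_l .$$

**Definition 1.** $\Sigma$ is the set of decomposable tensors $u_1\otimes\cdots\otimes u_d$, and $\Sigma^+=\Sigma\cap V^+$. For $\theta=(x_1,\dots,x_r)\in\Sigma^r$ we put $\varphi(\theta)=\sum_jx_j$ and call $\theta$ a *decomposition* of $\varphi(\theta)$. The $x_j=u_{1,j}\otimes\cdots\otimes u_{d,j}$ are its *terms*, and the $u_{k,j}$ are its *factors* in *mode* $k$.

The manifold $\Sigma\setminus\{0\}$ has dimension $m$, so the expected generic rank is $\lceil N/m\rceil$.

**Definition 2.** For $T\in V$ let $\ell_T(\theta)=\|T-\varphi(\theta)\|^2$. If $\theta$ minimizes $\ell_T$ on $\Sigma^r$ (resp. $(\Sigma^+)^r$), then $\varphi(\theta)$ is a *best rank-$r$* (resp. *best nonnegative rank-$r$*) *approximation* of $T$.

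A property holds for *general* $T$ if it holds outside a proper algebraic subset of $V$. We use standard semialgebraic geometry [3], in particular stratifications and semialgebraic choice. *Nash* means smooth and semialgebraic.

**1.2. Motivation.** The uniqueness theory of exact decompositions, begun by Kruskal [11], now covers almost the whole range of ranks. The following is [2, Theorem 4.8], which relies on a criterion of Massarenti and Mella [13].

**Theorem 3** (Blomenhofer and Casarotti). *If $r\le N/m-m-1$, a general complex tensor of rank $r$ has a unique decomposition with $r$ terms, up to order.*

The approximating tensor is also generally unique. See [9], and [14, Propositions 8 and 9] for nonnegative rank.

**Theorem 4** (Friedland and Stawiska). *A general point of $V$ has exactly one nearest point in a given nonempty closed semialgebraic set.*

Qi and Comon [14] point out that such results leave open whether the approximation has a unique *decomposition*. The difficulty is that the approximation of a general tensor might be a special tensor of rank $r$. Over $\mathbb C$ this is excluded by Qi, Michałek and Lim [16, Theorem 4.2]. As they explain, their principle fails over $\mathbb R$, where a cusp can be the nearest point for an open set of data.

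The closest work on the nonnegative problem is that of Qi, Comon and Lim [15, Section 7]. It addresses $r\le3$ and, for larger $r$, approximations that do not lie on the boundary of the set of tensors of nonnegative rank at most $r$. For real tensors, the guarantees of Evert and De Lathauwer [8] concern data close to a given low-rank tensor. We make no assumption on the distance from the data to the model.

**1.3. Contributions.** The results are stated in Section 2. Theorem 5 extends generic uniqueness from exact decompositions to real approximations, for large comparable dimensions and $r\le(1-\eta)N/m$. Theorem 6 treats nonnegative approximations of rank at most $cn^{d-1}$. It allows any pattern of zeros that leaves $\kappa n$ nonzero entries in each factor. Section 3 reduces both results to Theorem 12, a statement about manifolds of decompositions. Section 4 contains the dimension estimates, and the last section proves Theorem 12.

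The use of tangency conditions to study uniqueness comes from the theory of weak defectivity [5, 6], and the second fundamental form is a classical tool for secant varieties [10]. Here, however, the terms cannot be assumed general. That they are general is what has to be proved.

## 2. UNIQUENESS OF OPTIMAL DECOMPOSITIONS

**Theorem 5.** *Fix $d\ge3$ and $\kappa,\eta\in(0,1)$. There is $n_0=n_0(d,\kappa,\eta)$ with the following property. Suppose that $n\ge n_0$, that $n_k\ge\kappa n$ for all $k$, and that*
$$1\le r\le(1-\eta)\,\frac{\prod_kn_k}{1+\sum_k(n_k-1)} .$$
*Then for general $T\in V$, every local minimizer $\theta$ of $\ell_T$ on $\Sigma^r$ satisfies:*

(a) *$\varphi(\theta)$ has rank $r$, and $\theta$ is its only decomposition in $\Sigma^r$, up to order;*

(b) *the differential $d\varphi_\theta$ is injective, and the Hessian of $\ell_T$ at $\theta$ is positive definite.*

Existence of a minimizer is not asserted, and may fail [7]. Part (b) says that the condition number of [4] is finite. It also verifies the hypothesis on the Hessian under which Uschmajew [17] proved local convergence of alternating least squares.

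In the nonnegative problem, minimizers always exist [12].

**Theorem 6.** *Fix $d\ge3$ and $\kappa\in(0,1)$. There is $c=c(d,\kappa)>0$ such that the following holds for $1\le r\le cn^{d-1}$ and general $T\in V^+$. If $\theta$ minimizes $\ell_T$ on $(\Sigma^+)^r$ and each of its factors has at least $\kappa n$ nonzero entries, then $\theta$ is the only minimizer, up to order.*

Nothing is assumed about the supports of the competing decompositions.

**Corollary 7.** *Under the assumptions of Theorem 5:*

(1) *for general $T$, $\ell_T$ has finitely many local minimizers on $\Sigma^r$, and at most one global minimizer up to order;*

(2) *if $\mathcal N\subset(\Sigma\setminus\{0\})^r$ has measure zero, then for almost every $T$ no local minimizer lies in $\mathcal N$.*

*Proof.* By (b), the local minimizers form a discrete semialgebraic set, which is finite. The rest of (1) follows from (a) and Theorem 4, applied to the closure of $\varphi(\Sigma^r)$.

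If $\theta(T)$ is a critical point of $\ell_T$ depending smoothly on $T$, differentiating the critical equation gives
$$\operatorname{Hess}\ell_T\circ d\theta=2\,(d\varphi)^{*}. \tag{2.1}$$
So the pairs $(T,\theta)$ with $\theta$ critical and satisfying (b) form a manifold, whose projection to $T$ is a local diffeomorphism and whose projection to $\theta$ is a submersion. This gives (2). $\square$

Thus any property of almost all decompositions is also a property of the decompositions fitted to almost all data.

**Remark 8.** If $r>N/m$, then $d\varphi$ is never injective. If in addition $r$ is at least the generic rank, then $\varphi$ is a submersion with positive-dimensional fibres near a general point with positive factors. An open set of tensors then has infinitely many minimizers with positive factors. For equal dimensions the generic rank is $(1+o(1))N/m$ by [1]. Hence $1-\eta$ cannot be replaced by $1+\eta$ in either part of Theorem 5, and the exponent $d-1$ in Theorem 6 is optimal.

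**Remark 9.** Up to scaling of the factors, the $r$-singular vector tuples of [14] are the critical points of $\ell_T$ with nonzero terms. Theorem 21 of [14] states that they are generically finite in number and simple in nondefective formats. Some restriction is needed for $r\ge2$: if $x$ is a best rank-one approximation, then $(t_1x,\dots,t_rx)$ is critical whenever $\sum t_j=1$ and all $t_j\ne0$. We do not use that statement. Theorem 5 proves it, in the stated range, for the tuples that are local minimizers.

## 3. SATURATED FAMILIES

Let $\mathfrak t_k$ be the space of diagonal matrices acting on mode $k$ of $V$, and let $\mathfrak t=\sum_k\mathfrak t_k$. These operators commute. For $x\in\Sigma\setminus\{0\}$, the space $\mathfrak tx$ is the tangent space to the manifold of decomposable tensors having the same support as $x$. For a space of operators $\mathfrak a$ and a subspace $Y$, we write $\mathfrak aY$ for the span of all $gy$ with $g\in\mathfrak a$, $y\in Y$.

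**Definition 10.** A *saturated family* is a Nash submanifold $S\subset V$ together with Nash maps $x_1,\dots,x_r:S\to\Sigma\setminus\{0\}$, each of constant support, such that at every $X\in S$, with tangent space $\mathcal T=T_XS$:

(S1) $X=\sum_jx_j$;

(S2) $\mathcal T_j:=\mathfrak tx_j\subset\mathcal T$ for all $j$;

(S3) if $x_i$ and $x_j$, $i\neq j$, have proportional factors in all modes other than $k$, then $\mathfrak t\,\mathfrak t_kx_j\subset\mathcal T$.

**Lemma 11.** *Let $\theta(T)$ be a local minimizer of $\ell_T$ on $\Sigma^r$ or $(\Sigma^+)^r$ with nonzero terms, depending semialgebraically on $T$ in a nonempty open semialgebraic set $\Omega$. After shrinking $\Omega$, the map $\pi=\varphi\circ\theta$ is a submersion onto a Nash manifold $S$, it has a Nash section $\tau$, and $\theta\circ\tau$ is a saturated family. Moreover:*

(1) *in the case of $\Sigma^r$, the bases of the $V_k$ defining $\mathfrak t$ can be chosen so that no factor has a zero entry;*

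(2) *if the $\theta(T)$ are global minimizers, then $\mathfrak tx'\subset T_XS$ for every term $x'$ of every feasible decomposition of $X\in S$.*

*Proof.* Choose semialgebraically a radius $\varepsilon(T)>0$ within which $\theta(T)$ is minimal. After shrinking $\Omega$, both $\theta$ and $\varepsilon$ are Nash. For (1), choose suitable bases at one point and shrink again. The bases need not be orthonormal.

We may further assume that the supports are constant, that $\pi$ is a submersion onto a manifold $S$ with a Nash section, and that for some $\varepsilon_0>0$ we have $\varepsilon>2\varepsilon_0$ and $\operatorname{diam}\theta(\Omega)<\varepsilon_0$.

The curves $e^{tg}x_j$, $g\in\mathfrak t$, are feasible. Hence the residual at any local minimizer is orthogonal to every $\mathfrak tx_j$. The image of $d\pi$ lies in $\sum_j\mathfrak tx_j$, so
$$\pi^{-1}(X)\subset X+(T_XS)^\perp .$$
Both sides have dimension $N-\dim S$. Thus the residuals $T-X$, for $T\in\pi^{-1}(X)$, span $(T_XS)^\perp$.

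Let $\theta'$ be a feasible decomposition of $X$ within distance $\varepsilon_0$ of $\theta(\tau(X))$. It is a local minimizer for *every* $T\in\pi^{-1}(X)$, and therefore $\mathfrak tx'_j\subset T_XS$. This proves (S2). For global minimizers the restriction on the distance is unnecessary, which proves (2).

In the situation of (S3), take $h\in\mathfrak t_k$ with nonnegative entries and $t>0$ small. Replacing $x_i,x_j$ by $x_i+thx_j$, $x_j-thx_j$ gives such a $\theta'$. Hence $\mathfrak t\,hx_j\subset T_XS$, and these $h$ span $\mathfrak t_k$. $\square$

From now on $d,\kappa,\eta$ are fixed. We consider a sequence of saturated families with $n\to\infty$, all of whose factors have at least $\kappa n$ nonzero entries, in one of two regimes:

* **(R)** no factor has a zero entry, and $\dim S\le(1-\eta)N$;
* **(N)** $\dim S=o(n^d)$.

**Theorem 12.** *In either regime, for $n$ large enough:*

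(1) *$\mathcal T=\mathcal T_1\oplus\cdots\oplus\mathcal T_r$ at almost every $X\in S$;*

(2) *if $x':S\to\Sigma\setminus\{0\}$ is a Nash map of constant support with $\mathfrak tx'\subset\mathcal T$ everywhere, then at almost every $X$ the tensor $x'$ is proportional to some $x_j$.*

Before proving this, we deduce the main results.

*Proof of Theorem 5.* Suppose the theorem fails for a sequence with $n\to\infty$. The set of bad $T$ is semialgebraic, so it contains an open set. If a local minimizer has a zero term, its residual is orthogonal to $\Sigma$ and vanishes. Such $T$ form a set of dimension at most $rm<N$, which we discard.

We can therefore choose local minimizers $\theta(T)$ as in Lemma 11, such that either (b) fails for all $T\in\Omega$ or (a) fails for all $T\in\Omega$. Since $\dim S\le rm$, we are in regime (R).

By Theorem 12(1), $d\varphi$ is injective at $\theta(\tau(X))$ for almost every $X$. By (2.1) the Hessian there is surjective. It is also positive semidefinite, so (b) holds.

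Suppose then that (a) fails. After shrinking $S$, there is a decomposition $\theta'(X)\in\Sigma^r$ of $X$, Nash and with constant supports, which is not a reordering of $(x_j)$. Differentiating $X=\sum x_i'$ gives $\mathcal T\subset\sum_i\mathfrak tx_i'$. Equality holds because $\dim\mathcal T=rm$.

By Theorem 12(2), each nonzero $x'_i$ is a multiple of some $x_j$. The $x_j$ are linearly independent and $\sum x_i'=\sum x_j$, so every $j$ occurs. As $\theta'$ has only $r$ terms, every $j$ occurs once, with coefficient one. This is a contradiction. $\square$

*Proof of Theorem 6.* Otherwise there is a sequence of counterexamples with $r/n^{d-1}\to0$, and hence $n\to\infty$. By Theorem 4, in each of them there is an open set of $T$ with a minimizer $\theta(T)$ that satisfies the support condition and is not the only nonnegative decomposition of $\varphi(\theta(T))$.

Lemma 11 gives saturated families with $\dim S\le rdn=o(n^d)$, which is regime (N). Choose a second decomposition $\theta'(X)$ as above. By Lemma 11(2), its nonzero terms satisfy the hypothesis of Theorem 12(2). We reach the same contradiction. $\square$

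## 4. TANGENT SPACES AND BLOCKS

In this section and the next, statements hold for $n$ large and at almost every $X\in S$. The symbols $O$ and $o$ are uniform in $X$, in the indices of the terms, and in the vectors and subspaces involved. They may depend on the bounds for quantities declared to be $O(1)$.

In regime (R), let $\mathfrak g=\sum_k\operatorname{End}(V_k)$, each summand acting on its own mode. In regime (N), let $\mathfrak g=\mathfrak t$. In both cases
$$\mathfrak gx_j=\mathcal T_j,\qquad \dim\mathcal T_j\le dn,\qquad \mathfrak gv\subset\mathfrak tv+\mathcal T_j\quad\text{for }v\in\mathcal T_j. \tag{4.1}$$

Let $E_j:\mathcal T\to\mathcal T_j$ be the differential of $x_j$. By (S1), $\sum_jE_j$ is the identity, so $\mathcal T=\sum_j\mathcal T_j$.

The second fundamental form $\mathrm{II}:\mathcal T\times\mathcal T\to V/\mathcal T$ is the symmetric bilinear map given by $\mathrm{II}(y,z)=D_zy \bmod \mathcal T$, for any extension of $y$ to a tangent vector field. By (S2), $gx_j$ is a tangent vector field. Hence
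$$\mathrm{II}(gx_j,z)=gE_jz \bmod \mathcal T\qquad(g\in\mathfrak g,\ z\in\mathcal T). \tag{4.2}$$

For a set $J$ of indices, put $\mathcal T_J=\sum_{j\in J}\mathcal T_j$ and $\mathcal O_J=\mathfrak t\mathcal T_J$. For a subspace $Y\subset V$, let $\delta(Y)$ and $\delta_J(Y)$ be the dimensions of its images in $V/\mathcal T$ and $V/(\mathcal T+\mathcal O_J)$.

**Definition 13.** A *block* is a space $L_1\otimes\cdots\otimes L_d$ in which each $L_k$ is either $V_k$ or the span of one vector. A sum of blocks has *$q$ parameters* if these vectors have $q$ coordinates in all. A *space of level $s$* is a sum of $O(1)$ blocks, each with at most $s$ of the $L_k$ equal to $V_k$.

A space of level $s$ has dimension $O(n^s)$ and $O(n)$ parameters, and $\mathfrak g$ maps it into a space of level $s+1$. If $|J|=O(1)$, then $\mathcal T_J$ and $\mathcal O_J$ lie in spaces of levels $1$ and $2$ respectively.

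The first lemma is the source of all the estimates. Its bounds do not involve $r$.

**Lemma 14.** *Let $Z$ be any sum of blocks with $q$ parameters, and $Y=\mathcal T\cap Z$. For $z\in\mathcal T$, let $\rho(z):Y\to V/(\mathcal T+Z)$ be the map induced by $\mathrm{II}(\cdot,z)$.*

(1) *The space of maps $\rho(\mathcal T)$ has dimension at most $q$.*

(2) *For any $J$, the space $U=\{\sum_{i\notin J}E_iy: y\in Y\}$ satisfies*
$$\delta(\mathfrak gU)\le\dim Z+q\max_{i\notin J}\dim E_iY .$$
*In particular, $\delta(\mathfrak gY)\le\dim Z+qdn$.*

(3) *For any $t>0$ there is $J$ with $|J|\le q/t$ such that, for every $i$, the space*
$$\mathfrak t^{(i)}=\{g\in\mathfrak t:\rho(gx_i)\in\rho(\mathcal T_J)\}$$
*has codimension at most $t$ in $\mathfrak t$.*

*Proof.* There are countably many types of sums of blocks. For one type, write $Z=Z(\xi)$ with $\xi\in\mathbb R^q$. Stratify $S\times\mathbb R^q$ into Nash manifolds on which $\dim Z(\xi)$ and $\dim(T_XS\cap Z(\xi))$ are constant. By Sard's theorem, almost every $X$ is a regular value of the projection of each stratum to $S$. For such $X$, *every* $\xi$ extends to a smooth local section $\xi(\cdot)$ of its stratum.

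Along this section the spaces $Y$ form a vector bundle. So any $y\in Y$ extends to a tangent vector field with values in $Z(\xi(\cdot))$. Expand this field in a frame chosen among the natural generators of $Z(\xi)$, which are polynomial in $\xi$. We find that $D_zy\in Z$ whenever $d\xi(z)=0$. Thus $\rho$ vanishes on $\ker d\xi$, which proves (1).

By (4.2), $\rho(gx_i)y$ is the class of $gE_iy$. So $\sum_{i\notin J}\rho(\mathcal T_i)$ has a basis of at most $q$ maps, each of rank at most $\max_{i\notin J}\dim E_iY$. The sum of their images contains the image of $\mathfrak gU$. This proves (2), the last statement being the case $J=\emptyset$.

For (3), start from $J=\emptyset$ and add an index whenever doing so increases $\dim\rho(\mathcal T_J)$ by more than $t$. By (1), this stops after at most $q/t$ steps. $\square$

For $f\in V_p^*$, we denote by $f(y)$ the contraction of $y$ with $f$ in mode $p$.

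**Lemma 15.**

(1) *In regime (N), if $Z$ has level $d-1$ and $f\in V_k^*$, then $\dim f(\mathcal T\cap Z)=o(n^{d-1})$.*

(2) *In regime (R), there is $C=C(d,\kappa,\eta)$ such that every subspace $B\subset V_k$ satisfies*
$$n^{d-1}\dim B\le C\,\delta(B\otimes V_{\hat k})+O(n^{d-1}).$$

*Proof.* Let $Z$ be a sum of blocks with $q$ parameters, and $Y=\mathcal T\cap Z$. Apply Lemma 14(3) with $t=\sqrt n$, and let
$$Y_0=\{y\in Y:E_jy=0\text{ for all }j\in J\}.$$
Then $Y_0$ has codimension at most $qd\sqrt n$ in $Y$. The maps in $\rho(\mathcal T_J)$ vanish on $Y_0$. Hence $gE_iy\in\mathcal T+Z$ for all $i$, all $y\in Y_0$ and all $g\in\mathfrak t^{(i)}$.

Let $s_k$ be the least number of nonzero entries of a factor in mode $k$. Call $\nu\in V_{\hat k}$ *heavy* if $A\otimes\nu\subset\mathcal T+Z$ for some subspace $A\subset V_k$ of dimension at least $s_k-\sqrt n$. Let $M$ be the span of the heavy tensors. Choosing a basis of heavy tensors gives
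$$(s_k-\sqrt n)\dim M\le\dim(\mathcal T+Z). \tag{4.3}$$

Write $x_i=u_{k,i}\otimes\mu_i$. Then $\mu_i$ is heavy. For $y\in Y_0$, write $E_iy=a\otimes\mu_i+u_{k,i}\otimes\nu$ with $a\in\mathfrak t_ku_{k,i}$. If $g\in\mathfrak t_k\cap\mathfrak t^{(i)}$, then $ga\otimes\mu_i\in\mathcal T$, and so $gu_{k,i}\otimes\nu\in\mathcal T+Z$. Thus $\nu$ is heavy too. Since $y=\sum_iE_iy$, we obtain
$$Y_0\subset V_k\otimes M. \tag{4.4}$$

For (1), these give $\dim f(Y)\le\dim M+O(n^{3/2})=o(n^{d-1})$.

For (2), suppose first that $b=\dim B\le\eta n_k/2$. Take $Z=B\otimes V_{\hat k}$, so that $q\le bn$ and $\dim(\mathcal T+Z)\le(1-\eta/2)N$. By (4.4), $Y_0\subset B\otimes M$. Hence
$$\dim Y\le b\left(\frac{(1-\eta/2)N}{n_k-\sqrt n}+dn^{3/2}\right)\le\Big(1-\frac\eta4\Big)\frac{bN}{n_k},$$
and $\delta(Z)\ge\frac\eta4\,b\,(\kappa n)^{d-1}$. For arbitrary $B$, apply this to a subspace of dimension $\lfloor\eta\dim B/2\rfloor$. $\square$

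Let $k\ne p$ and $f\in V_p^*$, and let $\sigma$ be a multi-index for the other $d-2$ modes. We write $y[f,\sigma]\in V_k$ for the fibre of $f(y)$ at $\sigma$. The next proposition is the last step in which the two regimes are treated differently.

**Proposition 16.** *For $\gamma>0$ there is $C=C(d,\kappa,\eta,\gamma)$ with the following property. Let $U$ be a subspace of a space of level $1$. Let $k\ne p$, $f\in V_p^*$ and $|J|=O(1)$, with $f(u_{p,j})=0$ for all $j\in J$. If $\dim U[f,\sigma]\ge b$ for at least $\gamma n^{d-2}$ multi-indices $\sigma$, then*
$$bn\le C\,\delta_J(\mathfrak gU)+o(n^2).$$

*Proof.* Put $e=\delta_J(\mathfrak gU)$, and let $l_1,\dots,l_{d-2}$ be the other modes. We choose spaces $\mathfrak a_s\subset\mathfrak g$ of operators on mode $l_s$, each of dimension at most $n$. In regime (N), take $\mathfrak a_s=\mathfrak t_{l_s}$. In regime (R), fix one of the given $\sigma$ and take all maps $v\mapsto v(\sigma_s)w$, with $w\in V_{l_s}$. Put
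$$H=f(\mathfrak a_{d-2}\cdots\mathfrak a_1U).$$

Define
$$Y_1=(\mathfrak a_1U+\mathcal O_J)\cap\mathcal T,\qquad Y_s=\mathfrak a_sY_{s-1}\cap\mathcal T\quad(2\le s\le d-2).$$
Then $Y_s$ lies in a space of level $s+1$. We make three observations.

* $\mathfrak a_1U$ is contained in $Y_1+\mathcal O_J$ plus a space of dimension at most $e$.
* For $s\ge2$, $Y_s$ has codimension $O(n^s)$ in $\mathfrak a_sY_{s-1}$, by Lemma 14(2).
* $\dim f(\mathcal O_J)=O(n)$. Indeed, among the blocks with two free modes and other factors taken from $x_j$, $j\in J$, the contraction kills those in which $p$ is not free.

The $\mathfrak a_s$ commute with $f$, and each multiplies dimensions by at most $n$. Therefore
$$H\subset f(Y_{d-2})+W,\qquad \dim W\le en^{d-3}+O(n^{d-2}), \tag{4.5}$$
for some subspace $W$.

In regime (N), $H$ is the direct sum of the fibres $U[f,\sigma]$, each placed at its index $\sigma$. By (4.5) and Lemma 15(1),
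$$\gamma n^{d-2}b\le\dim H\le en^{d-3}+o(n^{d-1}).$$

In regime (R), $V_p\otimes H=U[f,\sigma]\otimes V_{\hat k}$. Also $V_p\otimes f(Y_{d-2})\subset\mathfrak gY_{d-2}$, and $\delta(\mathfrak gY_{d-2})=O(n^{d-1})$ by Lemma 14(2). By (4.5),
$$\delta\big(U[f,\sigma]\otimes V_{\hat k}\big)\le en^{d-2}+O(n^{d-1}),$$
and Lemma 15(2) concludes. In both regimes, $|J|$ and the number of blocks affect only the error term. $\square$

**Corollary 17.** *There is $C_0=C_0(d,\kappa,\eta)$ with the following property. Let $|J|=O(1)$, and suppose that $u_{p,i}\notin\operatorname{span}\{u_{p,j}:j\in J\}$ for at least two modes $p$. Then every subspace $U\subset\mathcal T_i$ satisfies*
$$n\dim U\le C_0\,\delta_J(\mathfrak tU)+o(n^2).$$

*Proof.* We have $\mathcal T_i/\mathbb Rx_i=\bigoplus_k\mathfrak t_ku_{k,i}/\mathbb Ru_{k,i}$. The projection of $U$ to some summand $k$ has dimension at least $(\dim U-1)/d$. Choose $p\ne k$ and $f\in V_p^*$ vanishing on the $u_{p,j}$, $j\in J$, but not on $u_{p,i}$.

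At least $(\kappa n)^{d-2}$ multi-indices $\sigma$ lie in the product of the supports of the remaining factors of $x_i$. For each of them, $U[f,\sigma]$ modulo $u_{k,i}$ is the above projection. Now apply Proposition 16 and (4.1). $\square$

## 5. PROOF OF THEOREM 12

Define $P_{ji}:\mathcal T_i\to\mathcal T_j$ by
$$P_{ji}v=E_jv\quad(i\ne j),\qquad P_{jj}v=E_jv-v.$$
These maps vanish when the terms move independently. By (4.2), the symmetry of $\mathrm{II}$ and the commutativity of $\mathfrak t$,
$$gP_{ji}(hx_i)\equiv hP_{ij}(gx_j)\pmod{\mathcal T}\qquad(g,h\in\mathfrak t). \tag{5.1}$$
In particular,
$$\delta(\mathfrak tv)\le\operatorname{rank}P_{ij}\qquad\text{for }v\in\operatorname{im}P_{ji}. \tag{5.2}$$
We first show that the $P_{ji}$ have small rank, and then that they vanish.

**Lemma 18.** *For all $i,j$, $\operatorname{rank}P_{ji}=o(n)$.*

*Proof.* Any two terms have nonproportional factors in at least two modes. Otherwise (S3) gives a space $U=\mathfrak t_kx_j$ of dimension at least $\kappa n$ with $\delta(\mathfrak tU)=0$, contrary to Corollary 17 with $J=\emptyset$.

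Let $i\ne j$. By (5.1), $\mathfrak t\operatorname{im}P_{ji}\subset\mathcal T+\mathcal O_{\{i\}}$. Corollary 17 with $J=\{i\}$ gives $\operatorname{rank}P_{ji}=o(n)$.

Next, observe that if $U\subset\mathcal T_j$ is spanned by vectors $v$ with $\delta(\mathfrak tv)=o(n)$, then $\delta(\mathfrak tU)=o(n^2)$, and so $\dim U=o(n)$ by Corollary 17. By (5.2), this applies to $U_j=\sum_{i\ne j}\operatorname{im}P_{ji}$.

Finally, let $v=P_{jj}(hx_j)=-\sum_{i\ne j}P_{ij}(hx_j)$. By (5.1), $\mathfrak tv\subset hU_j+\mathcal T$, so $\delta(\mathfrak tv)=o(n)$. The observation then applies to $\operatorname{im}P_{jj}$. $\square$

**Lemma 19.** *Let $|J|=O(1)$. In any mode $k$, every combination $\sum_{i\in J}t_iu_{k,i}$ with $(t_i)\ne0$ has at least $\kappa n-o(n)$ nonzero entries. In particular, these factors are linearly independent.*

*Proof.* Choose the factors smoothly near $X$. Let $I$ be the support of the combination, and let $t_j\ne0$. At almost every $X$, the space of coefficient vectors whose combination vanishes outside $I$ has locally constant dimension. So $(t_i)$ extends smoothly with this property.

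By Lemma 18, for $g$ in a subspace of $\mathfrak t_k$ of codimension $o(n)$, the vector $z=gx_j$ satisfies $E_jz=z$ and $E_iz=0$ for $i\in J\setminus\{j\}$. Differentiating the combination along $z$ gives
$$t_j\,gu_{k,j}\in\mathbb R^I+\operatorname{span}\{u_{k,i}:i\in J\}.$$
Hence $\kappa n-o(n)\le|I|+|J|$. $\square$

**Lemma 20.** *If $v\in\mathcal T_j$ and $\delta(\mathfrak tv)=o(n)$, then $v\in\mathbb Rx_j$.*

*Proof.* Write $v=\sum_lu_{1,j}\otimes\cdots\otimes v_l\otimes\cdots\otimes u_{d,j}$ with $v_l\in\mathfrak t_lu_{l,j}$, and suppose that $v_p\notin\mathbb Ru_{p,j}$ for some $p$. Choose $k\ne p$, and write the sum of the summands with $l\ne k$ as $u_{k,j}\otimes\nu$. Since $\delta(\mathfrak t_kv)=o(n)$, there is a subspace $B\subset V_k$ with
$$\dim B\ge\kappa n-o(n),\qquad B\otimes\nu\subset\mathcal T .$$
The space $V_k\otimes\nu$ lies in a space $Z$ of level $1$ with at most $d^2n$ parameters. Put $Y=\mathcal T\cap Z$.

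Apply Lemma 14(3) with $t=n/(2C_0)$, and add $j$ to the resulting set $J$. Then $|J|=O(1)$. For $i\notin J$, the definition of $\mathfrak t^{(i)}$ and (4.2) give $\mathfrak t^{(i)}E_iY\subset\mathcal T+Z+\mathcal O_J$. Consequently
$$\delta_J(\mathfrak tE_iY)\le\frac n{2C_0}\dim E_iY+O(n).$$
By Lemma 19, Corollary 17 applies to $J$ and $i$. It yields $\dim E_iY=o(n)$. Now let
$$U=\Big\{y-\sum_{i\in J}E_iy:\ y\in Y\Big\}\subset Z+\mathcal T_J .$$
By Lemma 14(2),
$$\delta(\mathfrak gU)=o(n^2). \tag{5.3}$$

We contradict (5.3) by showing that $U$ has many large fibres. Choose $f\in V_p^*$ with $f(u_{p,j})=0$ and $f(v_p)=1$. Put $\omega_i=\bigotimes_{l\ne k,p}u_{l,i}$, so that $f(\nu)=\omega_j$. For $i\in J$, choose linear maps $L_i:B\to V_k$ such that
$$E_i(\beta\otimes\nu)\in L_i\beta\otimes u_{p,i}\otimes\omega_i+u_{k,i}\otimes V_{\hat k}\qquad(\beta\in B).$$
Let $A_j:B\to V_k$ be the inclusion, and let $A_i=-f(u_{p,i})L_i$ for $i\in J\setminus\{j\}$. Modulo the span of the $u_{k,i}$, $i\in J$, the fibre $U[f,\sigma]$ contains the image of
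$$\Phi_\sigma=\sum_{i\in J}\omega_i(\sigma)A_i .$$

Call $\sigma$ *poor* if $\operatorname{rank}\Phi_\sigma<\dim B/|J|$. The vectors $(\omega_i(\sigma))_{i\in J}$, for poor $\sigma$, do not span $\mathbb R^J$. Otherwise $A_j$ would be a combination of $|J|$ such maps $\Phi_\sigma$, and would have rank less than $\dim B$. Hence some combination $\sum_{i\in J}t_i\omega_i$, with a coefficient $t_{i_0}\ne0$, vanishes at every poor $\sigma$.

Fix the first $d-3$ indices of $\sigma$ in the supports of the corresponding factors of $x_{i_0}$. The resulting fibre of $\sum t_i\omega_i$ is a nontrivial combination of factors in the remaining mode. By Lemma 19, it follows that at least $(\kappa n)^{d-3}(\kappa n-o(n))$ multi-indices are not poor. For each of them,
$$\dim U[f,\sigma]\ge\frac{\dim B}{|J|}-|J|,$$
which is at least a positive constant times $n$. By Proposition 16, applied with the empty set of indices, this contradicts (5.3). $\square$

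*Proof of Theorem 12.* By (5.2) and Lemmas 18 and 20, $\operatorname{im}P_{ji}\subset\mathbb Rx_j$ for all $i,j$. Applying $E_j$, we see that
$$\sum_iw_i=0,\quad w_i\in\mathcal T_i\qquad\Longrightarrow\qquad w_j\in\mathbb Rx_j\ \text{ for all }j. \tag{5.4}$$

At almost every $X$, a relation $\sum c_ix_i=0$ extends smoothly to a neighbourhood. Differentiate it along $z\in\mathcal T_j\setminus\mathbb Rx_j$. By (5.4), $c_jE_jz\in\mathbb Rx_j$. Since $E_jz\in z+\mathbb Rx_j$, we get $c_j=0$. So the $x_j$ are linearly independent, and with (5.4) this proves (1). The $E_j$ are then the projections of the direct sum.

For (2), note that $x'$ is a tangent vector field whose derivatives lie in $\mathfrak tx'\subset\mathcal T$. Thus $\mathrm{II}(x',\cdot)=0$. By (4.2), $\mathfrak tE_jx'\subset\mathcal T$, so $E_jx'\in\mathbb Rx_j$ by Lemma 20. Hence $x'=\sum_jc_jx_j$ almost everywhere. By continuity this holds near almost every $X$, with smooth coefficients.

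Let $\Lambda=\operatorname{span}\{x_1,\dots,x_r\}$ and $J=\{j:c_j(X)\ne0\}$. Differentiating along $z\in\mathcal T_j$ gives $c_jz\in\mathfrak tx'+\Lambda$. So the image of $\mathfrak tx'$ in $V/\Lambda$ contains $\bigoplus_{j\in J}\mathcal T_j/\mathbb Rx_j$, and
$$|J|(\kappa n-1)\le dn .$$
Thus $|J|=O(1)$. By Lemma 19, the factors indexed by $J$ are linearly independent in every mode. The flattening of $x'$ in $V_1\otimes V_{\hat1}$ therefore has rank $|J|$. Since $x'$ is decomposable and nonzero, $|J|=1$. $\square$
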